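# The limits of tree-shaped facility location and of node-capacitated multiflow duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai showed that node-capacitated multiflow problems with tree-distance weights are dual to a polynomially solvable location problem, in which facilities on a tree with equal edge lengths pay for their diameters. We determine how far the tree can be replaced by another finite metric space. For a fixed rational metric and convex terminal regions, the location problem is polynomially solvable on trees satisfying an orientation condition, on rectangles, and on $K_{2,r}$ with equal lengths. It is NP-hard in every other case, including a six-node tree with lengths 1 and 2. For each weight that is not a tree distance, all finite spaces leave a duality gap bounded away from 1. Finally, assuming the Unique Games Conjecture and P $\ne$ NP, the best approximation ratio for $n\ge2$ is $n/2$ on the $n$-cube and $n$ over products of $n$ unit-length trees.

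## 1 Introduction

Let $(V,E,S,b,c)$ be a *network*: an undirected graph $(V,E)$ with terminals $S\subseteq V$ and capacities $b:V\to\mathbf Z_+$, $c:E\to\mathbf Z_+$. A *multiflow* is a fractional packing, within these capacities, of paths joining distinct terminals. Write $f_{st}$ for the amount it sends between $s$ and $t$. A weight $\mu:\binom S2\to\mathbf Q_+$ defines the problem

$$\text{Maximize }\sum_{\{s,t\}}\mu(s,t)f_{st}\ \text{ over all multiflows } f.\tag{1.1}$$

A *host* is a finite metric space $(D,d)$ with rational distances. A point $w$ is *between* $p$ and $q$ if $d(p,w)+d(w,q)=d(p,q)$. A set is *convex* if it contains all points between any two of its points. The *graph* $\Gamma$ of the host joins $p$ and $q$, by an edge of length $d(p,q)$, when no third point is between them. We describe hosts by their graphs. Given nonempty *regions* $R_s\subseteq D$, consider the location problem

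$$\begin{aligned}\text{Min.}\quad&\sum_{x\in V}b(x)\operatorname{diam}F(x)+\sum_{xy\in E}c(xy)\,d(F(x),F(y))\\ \text{s.t.}\quad&\emptyset\ne F(x)\subseteq D\ \ (x\in V),\qquad F(s)\cap R_s\ne\emptyset\ \ (s\in S).\end{aligned}\tag{1.2}$$

Let $\mathrm{Loc}[D]$ denote (1.2) on a fixed host, with a network and convex regions as input.

If $d(R_s,R_t)\ge\mu(s,t)$ for all $s\neq t$, then (1.2) bounds (1.1) from above. Hirai [10] proved equality when $\Gamma$ is a tree with equal edge lengths, the regions are subtrees, and $\mu(s,t)=d(R_s,R_t)$. Such weights are called *tree distances*. He also solved both problems in strongly polynomial time, and showed that every other weight has unbounded fractionality. Later work developed combinatorial algorithms and discrete convexity in this setting [12, 13].

When node capacities are large, facilities shrink to points and (1.2) becomes the minimum 0-extension problem. By results of Karzanov [15] and Hirai [11], that problem is polynomially solvable for modular metrics with orientable graphs, and NP-hard otherwise. See [7, 14] for extensions. The tractable class contains all edge-weighted trees, cubes, grids, and modular lattices. We show that little of it survives node capacities.

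View an edge-weighted tree as a union of segments. A *tripod* at a node $v$ consists of three points, none of them a node, that are equidistant from $v$ and lie in three different branches at $v$. An orientation is *balanced* if, for every tripod, the three edges containing its points all point toward $v$ or all point away from $v$. A tree is *balanced* if it has such an orientation. A *rectangle* is a 4-cycle whose opposite edges have equal lengths.

**Theorem 1.1.** *$\mathrm{Loc}[D]$ is solvable in polynomial time if $D$ is a balanced tree, a rectangle, or $K_{2,r}$ with equal edge lengths. For every other host it is NP-hard, even if all regions are single points.*

Thapper and Živný [22] give an algebraic dichotomy for all finite-valued constraint languages. Theorem 1.1 identifies the two sides explicitly for diameter costs.

**Example 1.** A tree with equal lengths is balanced: orient all edges from one colour class to the other. A tree with only one node of degree at least three is balanced for arbitrary lengths: orient all edges away from that node.

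**Example 2.** Take an edge $uv$ of length 1, two pendant edges of length 2 at $u$, and two of length 1 at $v$. Suppose $uv$ points away from $u$. The tripods of radii $1/2$ and $3/2$ at $u$ force all pendant edges to point away from $u$. This violates the condition for the tripod of radius $1/2$ at $v$. So the problem is NP-hard on this tree, although adding the midpoints of the two long edges makes it polynomially solvable by [10].

Next we consider the min-max relation. For a general weight, one might hope that finer and finer hosts make it asymptotically exact. This never happens.

**Theorem 1.2.** *Suppose that $\mu$ is not a tree distance. There are a constant $\kappa>1$ and networks $\mathcal N_1,\mathcal N_2,\dots$, depending only on $\mu$, with the following property. For every host and all regions, convex or not, with $d(R_s,R_t)\ge\mu(s,t)$, we have*
$$\min(1.2)\ \ge\ \kappa\cdot\max(1.1)\ >\ 0$$
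*on $\mathcal N_N$ for all sufficiently large $N$.*

This is a dual counterpart of the unbounded fractionality theorem [10, Theorem 5.1], with a stronger conclusion: $1/k$-integral dual solutions lose a factor that does not tend to 1 as $k$ grows (Remark 4.2).

The same construction gives exact approximation thresholds. Here UGC stands for Khot's Unique Games Conjecture [16], a proof of which is given in the recent preprint [20].

**Theorem 1.3.** *Let $n\ge2$, and let all edges have unit length.*

1. *If $D$ is the $n$-cube, or more generally the covering graph of a finite complemented modular lattice of rank $n$, then $\mathrm{Loc}[D]$ has a polynomial-time $n/2$-approximation. For $n\ge3$, every smaller ratio is NP-hard to achieve under UGC.*
2. *If $D$ is a Cartesian product of $n$ trees, then $\mathrm{Loc}[D]$ has a polynomial-time $n$-approximation. Under UGC, for every $\varepsilon>0$ there is $m$ such that ratio $n-\varepsilon$ is NP-hard to achieve on the grid $\{0,\dots,m\}^n$.*

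The algorithm in (2) just applies [10] to each factor, so that simple method is optimal for this class. Diameter costs also occur in image labeling [6]. The comparison between a diameter and a sum of coordinate widths is familiar from the theory of diversities [3].

Section 2 collects the tools. Section 3 proves Theorem 1.1. Section 4 proves an inequality for finite-valued maps on a grid and deduces Theorem 1.2. Section 5 proves Theorem 1.3, and Section 6 contains further remarks.

**Notation.** The distance between two sets is the minimum distance between their points. We write $e_i$ for the $i$-th unit vector and $t_+$ for $\max(t,0)$. The *branches* at a point of a tree are the components left after removing that point.

## 2 Preliminaries

**Hypergraph form.** Given variables $x\in X$ with regions $R_x$, and a family $\mathcal H$ of subsets of $X$ with weights $w\ge 0$, consider

$$\text{Min. }\sum_{H\in\mathcal H}w(H)\operatorname{diam}\rho(H)\quad\text{s.t.}\quad\rho(x)\in R_x\ \ (x\in X).\tag{2.1}$$

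An unspecified region is $D$. Rational weights can be scaled to integers.

**Lemma 2.1.** *Problems (1.2) and (2.1) reduce to each other in polynomial time. In each reduction, solutions transfer in both directions without increasing the cost.*

*Proof.* Given a network, follow [10, Section 3.1]. Introduce a variable $x_e$ for each node $x$ and incident edge $e$, and a variable with region $R_s$ for each terminal $s$. The variables belonging to $x$ form a hyperedge $V_x$ of weight $b(x)$. An edge $e=xy$ gives a pair $\{x_e,y_e\}$ of weight $c(e)$. From $F$ we obtain $\rho$ by choosing nearest points for the edges and a point of $F(s)\cap R_s$ for each terminal. Conversely, put $F(x)=\rho(V_x)$, ignoring isolated nonterminals.

Given (2.1), form the *incidence network* on $X\cup\mathcal H$, with an edge $xH$ whenever $x\in H$. Its terminals are the variables with specified regions, and
$$b(H)=c(xH)=w(H),\qquad b(x)=\sum_{H\ni x}w(H).$$
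A map $\rho$ gives $F(x)=\{\rho(x)\}$ and $F(H)=\rho(H)$. Conversely, choose $\rho(x)\in F(x)\cap R_x$. Then
$$\operatorname{diam}\rho(H)\le\operatorname{diam}F(H)+\sum_{x\in H}\bigl(d(F(x),F(H))+\operatorname{diam}F(x)\bigr).$$
Multiply by $w(H)$ and sum. □

**The basic LP.** A *fractional solution* of (2.1) consists of a distribution $\nu_x$ on each $R_x$ and, for each $H$, a joint distribution with marginals $(\nu_x)_{x\in H}$. The *basic LP* minimizes the expected cost. The same definition applies to any sum of cost functions. The LP is *exact* if its value equals the true optimum.

**Theorem 2.2** ([17, Theorem 5 and Corollary 6]). *The basic LP is exact in each of the following cases.*

1. *All cost functions are rational-valued, and there is a random commutative operation $g:D^2\to D$ with $\mathbf E f(g(p,q))\le(f(p)+f(q))/2$ for every cost function $f$ and all tuples $p,q$. Here $g$ acts coordinatewise.*
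2. *$D$ is a lattice and all cost functions, which may take the value $+\infty$, are submodular.*

Our hyperedges have unbounded size, so we need a compact form of the LP.

**Lemma 2.3.** *Fix $D$, and replace $\operatorname{diam}$ in (2.1) by an inclusion-monotone rational set function $\sigma$. If the basic LP is exact for all instances with convex regions, then these instances are solvable in polynomial time.*

*Proof.* For each $H$, use the distribution of a random set $A_H\subseteq D$, at cost $w(H)\mathbf E\sigma(A_H)$. For each $x\in H$, use a coupling of $A_H$ with a point of $A_H$ that has law $\nu_x$. This LP has polynomial size.

A basic solution gives such a solution by taking $A_H$ to be the set of labels. Conversely, sampling the labels independently given $A_H$ does not increase the cost. So the two LPs have the same value. Singletons are convex, so we can find an optimum by fixing variables one at a time. □

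**Modular metrics.** A metric is *modular* if any three points have a *median*, that is, a point between each two of them. A graph is *orientable* if it has an orientation in which opposite edges of every 4-cycle are parallel. We use two known facts; see also [14, Sections 1–3].

**Theorem 2.4.**

1. (Karzanov [15]) *If $d$ is not modular or $\Gamma$ is not orientable, then (2.1) is NP-hard, even with two-element hyperedges and with all specified regions single points.*
2. (Bandelt [2]) *If $d$ is modular, then $\Gamma$ is bipartite, opposite edges of each 4-cycle have equal lengths, and a path is shortest for $d$ exactly when it has the fewest edges.*

## 3 Classification of hosts

### 3.1 Balanced trees

Fix a balanced orientation. Tripods of small radius show that every node of degree at least three is a source or a sink.

**Lemma 3.1.** *Let $P_1,\dots,P_h$ be directed paths, regarded as chains of nodes. Then $(p_1,\dots,p_h)\mapsto\operatorname{diam}\{p_1,\dots,p_h\}$ is submodular on $P_1\times\dots\times P_h$.*

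*Proof.* Scale and subdivide so that all edges have length 1. The inherited orientation is balanced. Submodularity on a product of chains can be checked on unit squares, so assume that each $P_i$ is a node or an edge.

Take tuples $p,q$. Let $x_i(t)$, $0\le t\le1$, move at constant speed from $p_i\wedge q_i$ to $p_i\vee q_i$, and put $\phi(t)=\operatorname{diam}\{x_i(t)\}_i$. The point $x_i(1/2)$ is the midpoint of $p_i$ and $q_i$. By convexity of the distance in a tree,
$$2\phi(1/2)\le\operatorname{diam}\{p_i\}_i+\operatorname{diam}\{q_i\}_i.$$
So it suffices to show that $\phi$ is affine. As $\phi$ is a maximum of affine functions, we need only check that at each $t\in(0,1)$ all diametral pairs have the same derivative.

Points that coincide at time $t$ coincide at all times. So assume $\phi(t)=2r>0$, and let $z$ be the midpoint of a diametral pair. Call $x_i$ *extreme* if $d(z,x_i)=r$. For such a point, let $s_i$ be the derivative of $d(z,x_i(\cdot))$ with $z$ held fixed. The diametral pairs are the extreme pairs in different branches at $z$, and their derivatives are $s_i+s_j$.

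Let $x_i\ne x_j$ be extreme. We claim that $s_i=s_j$ if they lie in the same branch at $z$, or if at least three branches contain extreme points. Let $v$ be the point where the paths from $z$ to $x_i$ and $x_j$ separate. In both cases a third branch at $v$ reaches distance $d(v,x_i)=d(v,x_j)$, so $v$ is a node. If this distance is an integer, both points are nodes and hence stationary. Otherwise both are moving and belong to a tripod at $v$, so they both move outward or both move inward. This proves the claim, and hence $s_i+s_j$ is the same for all diametral pairs. □

We now round along the orientation with a common threshold, as in [10, Section 3.3]. Unequal lengths require weighted choices, in the spirit of the fractional joins of [7, 11].

For nodes $p\ne q$, the *stops* are $p$, $q$, and the sources and sinks between them. Consecutive stops are joined by a directed path, called a *piece*. For $t\in[0,1]$, let $\gamma(t)$ be the point between $p$ and $q$ at distance $t\,d(p,q)$ from $p$. If it lies on a piece with tail $a$ and head $a'$, put $\lambda(t)=d(a,\gamma(t))/d(a,a')$ and
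$$g_{t,\theta}(p,q)=\begin{cases}a'&\text{if }\theta<\lambda(t),\\ a&\text{otherwise,}\end{cases}\qquad 0<\theta<1.$$
The definitions agree at stops. Put $g_{t,\theta}(p,p)=p$. Each $g_{1/2,\theta}$ is commutative.

**Lemma 3.2.** *For any tuples $p,q$, the function $\Phi(t)=\int_0^1\operatorname{diam}\{g_{t,\theta}(p_i,q_i)\}_i\,d\theta$ is convex on $[0,1]$.*

*Proof.* The function is continuous and piecewise affine. We show that $\Phi(t_0-\epsilon)+\Phi(t_0+\epsilon)\ge2\Phi(t_0)$ for $t_0\in(0,1)$ and small $\epsilon>0$.

Split the indices with $p_i\ne q_i$ into $I_0,I_+,I_-$, according as $\gamma_i(t_0)$ is interior to a piece, a source, or a sink. Choose $\delta>0$ and then $\epsilon$ so that, for $|t-t_0|\le\epsilon$, the number $\lambda_i(t)$ lies in $(\delta,1-\delta)$, $[0,\delta)$, or $(1-\delta,1]$, respectively. We split the integral into three ranges.

For $\delta<\theta<1-\delta$, only coordinates in $I_0$ vary. Up to a constant, this part is a Lovász extension evaluated at the affine vector $(\lambda_i(t))_{i\in I_0}$. The underlying set function is submodular by Lemma 3.1, so this part is convex [18].

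For $0<\theta<\delta$, the points $x_i=g_{t_0,\theta}(p_i,q_i)$ do not depend on $\theta$. At time $t_0\pm\epsilon$, only coordinates $i\in I_+$ can differ from $x_i$. Such a coordinate moves to a stop $x_i^\pm$ on a set of $\theta$ of measure
$$\epsilon\,d(p_i,q_i)/d(x_i,x_i^\pm).\tag{3.1}$$
The stops $x_i^+$ and $x_i^-$ lie in different branches at $x_i$.

If all the $x_i$ coincide, the required inequality for this part is trivial. Otherwise take a diametral pair $x_i,x_j$. Define $h(w)=d(x_i,w)$ on the branch at $x_i$ containing $x_j$, and $h(w)=-d(x_i,w)$ elsewhere. This function is 1-Lipschitz, so the integrand is at least
$$h(g_{t,\theta}(p_j,q_j))-h(g_{t,\theta}(p_i,q_i)),$$
with equality at $t_0$. If $i\in I_+$, at least one of its two moves decreases $h$ by the full length of the move. The other increases $h$ by at most its length. By (3.1), the two integrated changes have a nonpositive sum. Likewise, those for $j$ have a nonnegative sum. This gives the inequality for this part.

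The range $1-\delta<\theta<1$ is treated in the same way, with $I_-$ in place of $I_+$. □

Thus $\Phi(1/2)\le(\Phi(0)+\Phi(1))/2$. This is the condition of Theorem 2.2(1) for the diameter, with $g=g_{1/2,\theta}$ and $\theta$ uniform.

The condition also holds for $d(\cdot,R)$ when $R$ is a subtree. Indeed, this function is convex along the path from $p$ to $q$, and the mean position of $g(p,q)$ on that path is its midpoint. Replacing regions by large multiples of these functions leaves the true optimum unchanged and cannot increase the LP value. So the basic LP is exact with regions too, and Lemma 2.3 gives a polynomial algorithm.

### 3.2 Rectangles and modular lattices

A subset of a rectangle that takes both values in both coordinates contains two opposite corners. Hence its diameter is the sum of its two widths. Convex regions are products, so the problem splits into two problems on a single edge.

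**Lemma 3.3.** *If $D$ is the covering graph of a modular lattice of rank $n\ge2$, with unit lengths, then $\mathrm{Loc}[D]$ has a polynomial-time $n/2$-approximation.*

*Proof.* Here $d(p,q)=\operatorname{rk}(p\vee q)-\operatorname{rk}(p\wedge q)$, and convex sets are sublattices. Put $\sigma(A)=\operatorname{rk}(\bigvee A)-\operatorname{rk}(\bigwedge A)$. For tuples $p,q$ with joins $P,Q$,
$$\operatorname{rk}\bigvee_i(p_i\vee q_i)+\operatorname{rk}\bigvee_i(p_i\wedge q_i)\le\operatorname{rk}(P\vee Q)+\operatorname{rk}(P\wedge Q)=\operatorname{rk}P+\operatorname{rk}Q.$$
With the dual inequality, this shows that $\sigma$ is submodular on tuples. By Theorem 2.2(2) and Lemma 2.3, the problem with cost $\sigma$ is polynomially solvable.

If $\operatorname{diam}A\le1$, then $A$ is a point or an edge, and $\sigma(A)=\operatorname{diam}A$. Otherwise $\operatorname{diam}A\le\sigma(A)\le n\le(n/2)\operatorname{diam}A$. □

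The case $n=2$ solves the problem on $K_{2,r}$ exactly.

### 3.3 NP-hardness

We reduce from maximum cut by the method of [5, 15]. A *term* is the diameter of at most three variables and fixed points. A *switch* is a two-point set that is the set of minimizers of a nonnegative combination of one-variable terms. Every edge $pq$ is a switch, by $d(x,p)+d(x,q)$.

Ordered switches $(p,q)$ and $(p',q')$ are *coupled*, written $(p,q)\sim(p',q')$, if some term $f(x,y)$ satisfies
$$f(p,p')+f(q,q')<f(p,q')+f(q,p').$$
This relation is symmetric, and is preserved by reversing both switches.

**Lemma 3.4.** *If a chain of couplings joins $(p,q)$ to $(q,p)$, then $\mathrm{Loc}[D]$ is NP-hard with single-point regions.*

*Proof.* A large multiple of the defining function confines a variable to a switch, at a known additive cost. Encode the two values by 0 and 1, in order. Up to a constant, any function of this variable is a nonnegative multiple of the distance to one of the two points. So by scaling a coupling term and adding one-variable terms, we obtain a constant plus the indicator that the two codes differ.

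Sum these functions along the chain and minimize over the inner variables. The result, for $x,y\in\{p,q\}$, is a constant plus the indicator of $x=y$. One copy for each edge of a graph encodes maximum cut. □

**Unbalanced trees.** Take a tripod at $v$. Let two of its edges have ends at distances $\alpha_0<\alpha_1$ and $\beta_0<\beta_1$ from $v$. Let $z$ be the far end of the third edge, at distance $\gamma$. Then
$$\max(\alpha_0,\beta_0)<\min(\alpha_1,\beta_1,\gamma).$$
For ends $x_i,y_j$ of the first two edges,
$$f_{ij}:=\operatorname{diam}\{x_i,y_j,z\}=\alpha_i+\beta_j+\gamma-\min(\alpha_i,\beta_j,\gamma).$$
Hence
$$f_{00}+f_{11}-f_{01}-f_{10}=\max(\alpha_0,\beta_0)-\min(\alpha_1,\beta_1,\gamma)<0.$$
So the edges of a tripod, directed outward, are pairwise coupled.

If no directed edge were chained to its reverse, we could choose one class from each pair of mutually reverse classes of directed edges. That would be a balanced orientation. Therefore Lemma 3.4 applies to every unbalanced tree.

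**Hosts with cycles.** By Theorem 2.4, assume that $d$ is modular and $\Gamma$ is orientable. Fix a root. Since $\Gamma$ is bipartite and not a tree, some node has two neighbours closer to the root. A median of these neighbours and the root completes a 4-cycle. Extend it to a maximal complete bipartite subgraph $K$.

Suppose $K=\Gamma$. In $K_{2,3}$, an orientation with parallel opposite edges makes one node of the small side a source and the other a sink. Hence $K_{3,3}$ is not orientable, and $\Gamma=K_{2,r}$. By Theorem 2.4(2), the host is a rectangle if $r=2$ and has equal lengths if $r\ge3$.

Suppose $K\neq\Gamma$. Some node $p$ outside $K$ is adjacent to a node $q$ of $K$. By maximality, $p$ is not adjacent to some node $z$ on the same side as $q$. Take $u,v$ on the other side, and put
$$\alpha=d(q,u),\quad\beta=d(q,v),\quad\gamma=d(q,p),\quad\eta=\min(\alpha,\beta,\gamma).$$
By Theorem 2.4(2), $C=\{q,u,z,v\}$ is a rectangle, and $d(p,x)=\gamma+d(q,x)$ for $x\in C$.

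The minimizers of $\sum_{y\in C}d(x,y)$ are the points lying both between $q,z$ and between $u,v$. Since $\Gamma$ is bipartite, these are exactly the points of $C$. On $C$, the function
$$\operatorname{diam}\{x,u,p\}+\operatorname{diam}\{x,v,p\}+d(x,z)$$
equals $2(\alpha+\beta+\gamma)$ at $q$ and $z$, and is smaller by $\eta$ at $u$ and $v$. So $\{u,v\}$ is a switch. Finally,
$$(q,u)\sim(q,v)\sim(u,v)\sim(u,q).$$
The first coupling uses $\operatorname{diam}\{x,y,p\}$, as in the tripod calculation, and the other two use $d(x,y)$. Lemma 3.4 completes the proof of Theorem 1.1. □

## 4 A duality gap for all finite hosts

### 4.1 An inequality on grids

Let $n\ge2$, $L\ge1$, $B=\{0,\dots,N\}^n$ and $J=\{1-L,\dots,N-1\}$. Let $k:J\to\{0,\dots,L\}$ be nondecreasing.

For $y\in J^n$ and $h\in\{0,\dots,L\}$, consider the vector with $i$-th coordinate $y_i+h$ and $j$-th coordinate $y_j+k(y_j)$ for $j\ne i$. Let $y^{i,h}$ be the nearest point of $B$. The points $y^{i,0},\dots,y^{i,L}$ form the $i$-th *arm* of $y$. The $n$ arms share a *centre*, given by $h=k(y_i)$, and their union is the *cross* $H(y)$. For $u:B\to\mathbf R^n$, put
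$$\mathcal E(u)=\sum_{y\in J^n}\operatorname{diam}_{\ell_1}u(H(y)),\qquad T(u)=\sum_{i=1}^n\ \sum_{x\in B:\,x_i=0}\bigl(u_i(x+Ne_i)-u_i(x)\bigr).$$

**Lemma 4.1.** *Fix $n$, $L$, a finite set $Z\subset\mathbf R^n$, and $\varepsilon>0$. If $N$ is sufficiently large, then for every $k$ and every $u:B\to Z$,*
$$\mathcal E(u)\ge L\,T(u)-\varepsilon N^{n-1}.$$

Finiteness of $Z$ is essential. For centred crosses and $u(x)=x/N$, we have $\mathcal E(u)\approx LT(u)/n$. A similar factor $n$ appears in the directed multicut example of Saks, Samorodnitsky and Zosin [21], which has a combinatorial proof.

Our proof uses three standard facts about functions of bounded variation on $\Omega=(0,1)^n$; see [1, Chapters 2–4].

* A uniformly bounded sequence with bounded total variation has a subsequence converging in $L^1$ to a function of bounded variation.
* If $u$ has bounded variation and takes finitely many values, then its derivative is a matrix-valued measure $M\tau$, with $\tau$ a positive measure and $M$ of rank one almost everywhere. The matrix $M$ is the jump times the normal to the interface.
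* For any norm and any $\psi\ge0$ in $C_c(\Omega)$, the integral of $\psi$ against the variation of a vector measure is weak-* lower semicontinuous.

*Proof.* Suppose that maps $u_N$ violate the inequality for arbitrarily large $N$. Since $T(u_N)=O(N^{n-1})$, also $\mathcal E(u_N)=O(N^{n-1})$.

A *track* in direction $i$ is obtained by fixing all coordinates of $y$ except $y_i$. Its $i$-th arms lie on one grid line and cover each step of that line exactly $L$ times. The map $j\mapsto j+k(j)$ is strictly increasing and skips at most $L$ values. So tracks correspond bijectively to grid lines, with $O(N^{n-2})$ exceptions.

It follows that the variation of $u_N$ over all grid edges is $O(N^{n-1})$. After passing to a subsequence, the step functions $\xi\mapsto u_N(\lfloor N\xi\rfloor)$ converge in $L^1(\Omega)$ to a $Z$-valued function $u$ of bounded variation. Let $M\tau$ be its derivative.

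Let $\Delta(y)$ be the matrix with $i$-th column $u_N(y^{i,L})-u_N(y^{i,0})$. Let $\|\cdot\|$ denote the largest $\ell_1$-norm of a column. Then $\sum_y\|\Delta(y)\|\le\mathcal E(u_N)$. On $\Omega$,
$$N^{1-n}\sum_y\Delta(y)\,\delta_{y/N}\ \longrightarrow\ L\,M\tau\qquad\text{weak-*}.\tag{4.1}$$
Indeed, the masses are bounded. Testing the $i$-th column against $\chi\in C_c^\infty(\Omega)$ and summing by parts gives
$$N^{1-n}\sum_y\bigl(\chi((y-Le_i)/N)-\chi(y/N)\bigr)u_N(y^{i,0})\ \longrightarrow\ -L\int u\,\partial_i\chi .$$
Here we use that $y\mapsto y^{i,0}$ moves points a bounded distance and is a bijection apart from $O(N^{n-1})$ points.

We handle the boundary with cutoffs. Fix $\eta>0$. Choose a continuous $\phi:\mathbf R\to[0,1]$, compactly supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. Put $\phi_i(\xi)=\prod_{j\ne i}\phi(\xi_j)$. Choose $\psi\in C_c(\Omega)$ with values in $[0,1]$ and equal to 1 on $(\operatorname{supp}\phi)^n$. Where $\psi<1$, at most one $\phi_i$ is nonzero.

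Let $S_N=\sum_y\sum_i\phi_i(y/N)\Delta(y)_{ii}$. The factor $\phi_i$ is constant on each track in direction $i$. So for large $N$,
$$|S_N-LT(u_N)|\le C\eta N^{n-1},$$
where $C$ depends only on $n,L,Z$.

Split each summand of $S_N-\sum_y\|\Delta(y)\|$ with weights $\psi$ and $1-\psi$. The second part is nonpositive. For the first part, (4.1) and lower semicontinuity give
$$\limsup N^{1-n}\bigl(S_N-\mathcal E(u_N)\bigr)\le L\int\psi\Bigl(\sum_i\phi_iM_{ii}-\|M\|\Bigr)d\tau .$$
For a rank-one matrix $M=z\nu^{\mathsf T}$,
$$\sum_i|M_{ii}|\le\|z\|_1\|\nu\|_\infty=\|M\|.$$
So the integral is nonpositive. Taking $C\eta<\varepsilon$ gives a contradiction. □

### 4.2 Proof of Theorem 1.2

By the four-point characterization [10, Theorem 3.9], there are terminals $s,t,s',t'$ such that $\{st,s't'\}$ is the unique maximum-weight fractional matching of the complete graph on them. Put $A=\mu(s,t)+\mu(s',t')$. Let $A'<A$ be the largest weight of any other vertex of the fractional matching polytope. These vertices are the matchings and the half-weighted triangles.

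Take $n=L=2$ and $k\equiv1$, so that the crosses are the sets $\{x,x\pm e_1,x\pm e_2\}\cap B$ for $x\in B$. The variables are $B\cup\{s,t,s',t'\}$. The hyperedges, all of weight 1, are the crosses and the following pairs, with repetitions kept:

* for each row, with left end $x$ and right end $y$, the pairs $sx,\ s'x,\ ty,\ t'y$;
* for each column, with bottom end $x$ and top end $y$, the pairs $sx,\ t'x,\ ty,\ s'y$.

Let $\mathcal N_N$ be the incidence network, with the remaining terminals isolated. Each of the four terminals has capacity $2(N+1)$.

**Locations are expensive.** Given a feasible $\rho$, put
$$g(x)=d(R_s,\rho(x)),\qquad g'(x)=d(R_{s'},\rho(x)),\qquad u=\tfrac12(g+g',\,g-g').$$
The values of $u$ lie in a finite set independent of $N$. Also $\|u(x)-u(y)\|_1\le d(\rho(x),\rho(y))$, so the crosses cost at least $\mathcal E(u)$.

The pairs $sx$ and $tx$ cost at least $g(x)$ and $\mu(s,t)-g(x)$, respectively, and similarly for $s',t'$. Hence the pairs of a row cost at least $A-2(u_1(y)-u_1(x))$. Those of a column cost at least $A-2(u_2(y)-u_2(x))$. The total is at least $2(N+1)A-2T(u)+\mathcal E(u)$. By Lemmas 2.1 and 4.1,
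$$\min(1.2)\ge2(N+1)A-o(N).\tag{4.2}$$

**Multiflows are small.** Put
$$p(x)=\frac14+\frac{x_1+x_2}{4N},\qquad p'(x)=\frac12+\frac{x_1-x_2}{4N}.$$
Both take values in $[1/4,3/4]$. Give each cross node length $1/(2N)$. Give the pair nodes $sx,tx,s'x,t'x$ the lengths $p(x)$, $1-p(x)$, $p'(x)$, $1-p'(x)$, respectively.

Every $s$–$t$ path has length at least 1. If it visits $s'$ or $t'$, it uses at least four pair nodes. Otherwise the bound holds because $p$ varies by at most $1/(2N)$ on each cross. The same argument applies to $s'$–$t'$ paths.

The four pair nodes of each row or column have total length $3/2$. All nodes of positive length have capacity 1. Thus every multiflow satisfies
$$f_{st}+f_{s't'}\le3(N+1)+\frac{(N+1)^2}{2N}=2(N+1)\Bigl(\frac74+\frac1{4N}\Bigr).$$
Dividing the six flow values by $2(N+1)$ gives a fractional matching. In any convex decomposition of it into vertices, $\{st,s't'\}$ has coefficient at most $7/8+o(1)$. Therefore
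$$0<\max(1.1)\le2(N+1)\,\frac{7A+A'}8+o(N).$$
By (4.2), any $\kappa$ with $1<\kappa<8A/(7A+A')$ works. □

**Remark 4.2.** The LP dual of (1.1) assigns lengths to nodes and edges. Suppose these are multiples of $1/k$, for a fixed positive integer $k$. In the first construction of Lemma 2.1, give each pair inside a hyperedge the length of the corresponding node or edge.

Map each variable to its vector of distances from the terminals, truncated at an integer $M\ge\max\mu$. This is a location in the $\ell_\infty$-host $\{0,1/k,\dots,M\}^S$, of cost at most the dual value. The images of the terminals serve as regions, and there are finitely many choices for them. So for every $k$, such dual solutions lose the factor $\kappa$ on $\mathcal N_N$ for large $N$.

## 5 Approximation thresholds

Lemma 3.3 gives the algorithm of Theorem 1.3(1). In a product of $n$ trees, convex regions are products of subtrees. Solve (2.1) in each factor by [10] and combine the solutions. The cost is at most the sum of the $n$ optima, and each of these is at most the optimum in the product. This gives the algorithm in (2). It remains to prove the lower bounds.

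### 5.1 Gaps of the basic LP

**Proposition 5.1.** *Let $n\ge2$ and $\varepsilon>0$. For each lattice in Theorem 1.3(1), some instance with convex regions has basic LP gap greater than $n/2-\varepsilon$. For large $m$, some instance with convex regions on $\{0,\dots,m\}^n$ has gap greater than $n-\varepsilon$.*

*Proof.* First let $D=\{0,\dots,m\}^n$. The variables are the points of $B$, and the hyperedges are the crosses, with weight 1. Require $\rho_i(x)=0$ if $x_i=0$, and $\rho_i(x)=m$ if $x_i=N$. By Lemma 4.1, the optimum is at least
$$(Lnm-o(1))N^{n-1}.\tag{5.1}$$

Let $W$ be a uniformly random $m$-subset of $\{1,\dots,N\}$, and put $W_j=|W\cap\{1,\dots,j\}|$. Let $\nu_x$ have independent coordinates distributed as $W_{x_1},\dots,W_{x_n}$. It is supported on $R_x$.

For a cross with centre $z$, draw $v$ from $\nu_z$ and an independent uniform $\theta\in(0,1)$. For $h>0$, label the points of the cross by
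$$z+he_i\mapsto v+e_i\ \text{ if }\theta<\frac{h(m-v_i)}{N-z_i},\qquad z-he_i\mapsto v-e_i\ \text{ if }\theta<\frac{hv_i}{z_i},$$
and by $v$ otherwise. If $m=1$, or if only $h=1$ occurs, these are the conditional probabilities for $W_{z_i\pm h}$ given $W_{z_i}$. So in these cases the marginals are correct.

The diameter of the labels is at most 2. Let $\theta_i^\pm$ be the thresholds at the two ends of the $i$-th arm, taken as zero for an empty half-arm. For any $\theta_0\ge0$, the expected diameter is at most
$$2\Bigl(\theta_0+\sum_{i}\bigl(\mathbf E(\theta_i^+-\theta_0)_++\mathbf E(\theta_i^--\theta_0)_+\bigr)\Bigr).\tag{5.2}$$

*The cube.* Let $m=1$, $N\ge L^2$, $k(j)=\lfloor Lj_+/N\rfloor$ and $\theta_0=L/N$. The $i$-th arm of $H(y)$ extends at most $L-k(y_i)$ forward and $k(y_i)$ backward. Moreover, $|k(y_i)-Lz_i/N|\le2$. Since $v_i=1$ with probability $z_i/N$,
$$\mathbf E(\theta_i^+-\theta_0)_+\le\frac{(Lz_i/N-k(y_i))_+}{N},\qquad\mathbf E(\theta_i^--\theta_0)_+\le\frac{(k(y_i)-Lz_i/N)_+}{N}.$$
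So (5.2) is at most $2(L+2n)/N$. By (5.1), the gap is at least $nL/(2L+4n)-o(1)$. Take $L$, and then $N$, large.

*The grid.* Let $L=2$, $k\equiv1$ and $\theta_0=m/N$. For $z_i<N$, the threshold $\theta_i^+$ has mean $\theta_0$. The hypergeometric variable $v_i$ has variance at most $m(N-z_i)/N$. Hence
$$\mathbf E(\theta_i^+-\theta_0)_+\le\sqrt{\frac m{N(N-z_i)}} .$$
The sum over $z_i$ is at most $2\sqrt m$, and the same holds for $\theta_i^-$. So the fractional cost is at most $(2m+8n\sqrt m+o(1))N^{n-1}$. The gap is at least $n/(1+4n/\sqrt m)-o(1)$.

*Other lattices.* Choose atoms $a_1,\dots,a_n$ whose join is the top. They generate an isometric $n$-cube. Use the cube instance, now requiring $\rho(x)\le\bigvee_{j\ne i}a_j$ if $x_i=0$, and $\rho(x)\ge a_i$ if $x_i=N$. These regions are lattice intervals, hence convex, and the fractional solution remains feasible.

Put $f_i=a_1\vee\dots\vee a_i$, with $f_0$ the bottom, and
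$$\pi_i(p)=\operatorname{rk}(p\wedge f_i)-\operatorname{rk}(p\wedge f_{i-1})\in\{0,1\}.$$
We have $\pi_i(p)=1$ exactly when $p\wedge f_i\not\le f_{i-1}$, so $\pi$ is monotone. It also preserves rank, and therefore maps edges to edges of the cube. It sends each region into the corresponding face. So $\pi$ turns any solution into a cube solution of no greater cost, and (5.1) still holds. □

### 5.2 From gaps to hardness

Conversions of LP gaps into hardness are due to Manokaran, Naor, Raghavendra and Schwartz [19] and to Ene, Vondrák and Wu [8]. The former treat pairwise costs, and the latter assume a not-equal predicate. We therefore give a proof for our setting, using an influence argument in the style of [4].

A *unique game* has a vertex set $U$, an alphabet $[K]$, a symmetric distribution on ordered edges $(u,v)$, and permutations $\pi_{uv}=\pi_{vu}^{-1}$ of $[K]$. A labeling $\ell$ satisfies $(u,v)$ if $\ell(v)=\pi_{uv}(\ell(u))$. The *value* is the largest satisfied probability. UGC says that for every $\gamma>0$ there is $K$ for which distinguishing value at least $1-\gamma$ from value at most $\gamma$ is NP-hard.

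For a function $f$ of uniform bits, put $I(f)=\sum_j\Pr[f(z)\ne f(z\oplus e_j)]$. Friedgut's theorem [9] says that a Boolean function with $I(f)\le I_0$ agrees, outside probability $\eta$, with a function of at most $C(I_0,\eta)$ bits. Applying it to the indicator of each value gives the same statement for $D$-valued functions, with $C$ also depending on $|D|$.

**Proposition 5.2.** *Let $D$ have unit edge lengths. Suppose an instance of (2.1) with convex regions has optimum $\omega$ and a fractional solution of cost $\omega^*$. Let $0<\varepsilon<(\omega-\omega^*)/4$. Under UGC, it is NP-hard to distinguish instances of $\mathrm{Loc}[D]$ with optimum at most $\omega^*+3\varepsilon$ from those with optimum at least $\omega-\varepsilon$.*

*Proof.* For $h$ large and $\Sigma=\{0,1\}^h$, there are maps $\lambda_x:\Sigma\to R_x$ and permutations $\sigma_{H,x}$ of $\Sigma$ with
$$\sum_Hw(H)\,\mathbf E_{a\in\Sigma}\operatorname{diam}\{\lambda_x(\sigma_{H,x}a):x\in H\}\le\omega^*+\varepsilon.$$
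To obtain them, approximate all marginal and joint distributions by maps on $\Sigma$. Two maps with nearly the same distribution agree, after a permutation, on nearly all of $\Sigma$.

Given a game, introduce variables $(x,u,z)\in X\times U\times\Sigma^K$ with regions $R_x$. Write $f_{x,u}(z)$ for their values. Let $(u,v)$ be a random edge and let $z$ be uniform. The objective is $C_1+\alpha C_2+\beta C_3$, where
$$\begin{aligned}C_1&=\sum_Hw(H)\,\mathbf E\operatorname{diam}\{f_{x,u}(\sigma_{H,x}z):x\in H\},\\ C_2&=\sum_x\sum_{j=1}^{hK}\mathbf E\,d\bigl(f_{x,u}(z),f_{x,u}(z\oplus e_j)\bigr),\\ C_3&=\sum_x\mathbf E\,d\bigl(f_{x,u}(z\circ\pi_{uv}),f_{x,v}(z)\bigr).\end{aligned}$$
Here $\sigma_{H,x}$ acts on each of the $K$ blocks of $z$. This is an instance of (2.1) of polynomial size.

Put $\Delta=\operatorname{diam}D$. Choose positive constants in the following order:

* $\alpha=\varepsilon/(|X|h\Delta)$;
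* $\eta$ with $7\eta\Delta\sum_Hw(H)|H|\le\varepsilon$, and $\beta=\omega/\eta$;
* $C$, Friedgut's bound for influence $\omega/(\alpha\eta)$ and error $\eta$;
* $\gamma$ with $C^2\gamma\le\eta$ and $\beta|X|\Delta\gamma\le\varepsilon$.

Suppose a labeling $\ell$ has value at least $1-\gamma$. Put $f_{x,u}(z)=\lambda_x(z_{\ell(u)})$. Then $C_1\le\omega^*+\varepsilon$, $\alpha C_2\le\varepsilon$ and $\beta C_3\le\varepsilon$.

Now suppose the value is at most $\gamma$, and consider a solution of cost at most $\omega$. Fix $x$ and omit it from the notation. Call $u$ *good* if $I(f_u)\le\omega/(\alpha\eta)$. This fails with probability at most $\eta$. For good $u$, choose a function $g_u$ that is $\eta$-close to $f_u$ and depends on a set $J_u$ of at most $C$ blocks.

Consider the edges with both ends good and $\pi_{uv}(J_u)\cap J_v\ne\emptyset$. Choosing labels uniformly from the sets $J_u$ satisfies each such edge with probability at least $C^{-2}$. So these edges have probability at most $C^2\gamma\le\eta$.

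On any other edge with good ends, $g_u(z\circ\pi_{uv})$ and $g_v(z)$ are independent. They therefore disagree with probability at least $e(g_u)$, where $e(f)=1-\max_p\Pr[f=p]$. On such an edge,
$$e(f_u)\le3\eta+\Pr_z[f_u(z\circ\pi_{uv})\ne f_v(z)].$$
The exceptional edges have probability at most $3\eta$, and $C_3\le\omega/\beta=\eta$. Averaging gives $\mathbf E\,e(f_u)\le7\eta$.

Replace every $f_{x,u}$ by its most frequent value $\rho_u(x)\in R_x$. By the choice of $\eta$, this changes $C_1$ by at most $\varepsilon$. Each $\rho_u$ is feasible for the original instance, so it costs at least $\omega$. Hence $C_1\ge\omega-\varepsilon$. Lemma 2.1 transfers the result to $\mathrm{Loc}[D]$. □

Propositions 5.1 and 5.2 complete the proof of Theorem 1.3.

## 6 Concluding remarks

**Connected facilities.** We allowed arbitrary sets as facilities. On a tree this agrees with [10], since passing to the spanned subtree preserves the diameter. Theorem 1.1 is unchanged if facilities must be connected in $\Gamma$. Our algorithms can return subtrees, products of subtrees, or lattice intervals. The hardness proofs use only pairs and, in modular hosts, triples. A pair extends to a shortest path, and a triple to three shortest paths meeting at a median, with no increase in diameter.

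**Thresholds for other hosts.** Theorem 1.3 does not determine the best ratio on an unbalanced tree or on a particular grid with $m\ge2$. Its lower bounds use faces as regions, and we do not know whether they persist for single-point regions.

**The size of the gap.** The constant $8A/(7A+A')$ in Section 4.2 was not optimized. Since Lemma 4.1 is proved by compactness, we also have no explicit bound on $N$ in terms of the host. Such a bound would show how quickly a host must grow with the network to give a nearly exact min-max relation.
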